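# THRESHOLDS FOR CONVERGENCE IN THE MEAN OF STOCHASTIC APPROXIMATION WITH LONG RANGE DEPENDENT AND HEAVY TAILED NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Anantharam and Borkar proved that stochastic approximation driven by fractional Gaussian, stable and martingale noise converges in the mean, provided a moment of the iterates is known to stay bounded. We replace this hypothesis by the existence of a smooth Liapunov function of quadratic growth, which may decrease very slowly far from the equilibrium. Under explicit restrictions on the polynomial stepsizes and the bias, the iterates converge in every mean of order below a critical exponent. This exponent is exact when the drift bound is two-sided and the stable noise is independent and nondegenerate. The stepsize restriction due to the fractional noise is also best possible over the class of schemes considered, except for a case of equality that remains open. Beyond it, for any Hurst parameter other than 1/2, we construct a planar scheme that escapes to infinity with probability close to one.

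**Key words:** stochastic approximation, long range dependence, heavy tailed noise, weak drift, critical moment, noise induced instability

## 1 Introduction

The subject of this paper is the iteration in $\mathcal R^d$ studied by Anantharam and Borkar [1]:

$$x_{n+1}=x_n+a(n)[h(x_n)+M_{n+1}+R(n)B_{n+1}+D(n)S_{n+1}+\zeta_{n+1}].\tag{1}$$

All sequences are adapted to a filtration $\{\mathcal F_n\}$, and $E_n:=E[\,\cdot\,|\mathcal F_n]$. We assume that

- $h$ is Lipschitz, and $\dot x=h(x)$ has a globally asymptotically stable equilibrium $x^*$;
- $\{B_n\}$ are the unit increments of a standard fractional Brownian motion with Hurst parameter $\nu\in(0,1)$. It is built from a Brownian motion $W$ (see the appendix) whose past at time $n$ is $\mathcal F_n$-measurable and whose later increments are independent of $\mathcal F_n$;
- $\{S_n\}$ are the unit increments of a symmetric $\alpha$-stable Lévy process, $1<\alpha<2$, with $S_{n+1}$ independent of $\mathcal F_n$;
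- $E_nM_{n+1}=0$ and $E_n\|M_{n+1}\|^2\le C(1+\|x_n\|^2)$;
- the matrices $R(n),D(n)$ and the vectors $\zeta_n$ are uniformly bounded, $R(n)$ is deterministic, and $\zeta_n\to0$ a.s.;
- $a(n)\in(0,1]$ is non-increasing and $\Theta(n^{-\kappa})$, with $\kappa\in(\frac12,1]$.

This is the model of [1], with the relation of the noise to the filtration made explicit. Theorem 1 of [1] says that if

$$\sup_nE\|x_n\|^\xi<\infty\tag{†}$$

for some $\xi\in(1,\alpha)$, then $E\|x_n-x^*\|^{\xi'}\to0$ for $1<\xi'<\xi$. Condition (†) is verified there only when $h$ pulls inward at a linear rate. Our aim is to find which moments converge when (†) is not given and the pull is weak.

Let $t(n):=1+\sum_{i<n}a(i)$. The weakness of the pull is measured by $\gamma\in(0,\infty]$, with $1/\infty:=0$. We use three conditions.

**(V)** There are $c>0$ and a function $V\ge0$ with Lipschitz gradient such that, outside some ball,
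$$V(x)\ge c\|x\|^2,\qquad\langle\nabla V,h\rangle(x)\le-c\|x\|^{2-\gamma}.$$
For $\gamma=\infty$ the second inequality reads $\langle\nabla V,h\rangle\le0$.

**(Z)** $\|\zeta_{n+1}\|\le Ct(n)^{1/\gamma-1-\delta}$ a.s., for some constants $C,\delta>0$.

**(B)** Either $\nu=\frac12$, or $\kappa(1-\nu)>(1-\kappa)(1-1/\gamma)$.

Condition (Z) is automatic for $\gamma<1$, and (B) is automatic for $\gamma\le1$. Define

$$\xi^*:=\begin{cases}\alpha,&\kappa\alpha>1,\\[2pt] \alpha-\gamma\,\dfrac{1-\kappa\alpha}{1-\kappa},&\kappa\alpha\le1,\ \gamma<\infty,\end{cases}$$

and $\xi^*:=-\infty$ in the remaining case. For $\gamma<\infty$ put $\rho_n:=n^{(1-\kappa)/\gamma}$. Our main result is the following.

**Theorem 1** *Assume (V), (Z), (B). Let $0<\xi<\alpha$ and $E\|x_0\|^\xi<\infty$. If $\xi\le\xi^*$, then (†) holds and*
$$E\|x_n-x^*\|^{\xi'}\to0\qquad\text{for all }0<\xi'<\xi.$$
*If $\xi>\xi^*$ and $\gamma<\infty$, then $E\|x_n\|^\xi=O(\rho_n^{\xi-\xi^*})$.*

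Two converses go with it, one for each kind of noise.

**Theorem 2** *Assume (V), (Z), (B) with $\gamma<\infty$ and $\kappa\alpha<1$, and let $x_0$ be deterministic. Suppose also that*

- *$\langle\nabla V,h\rangle(x)\ge-C\|x\|^{2-\gamma}$ outside some ball;*
- *$D(n)\equiv D$ is deterministic and $DS_1$ is not a.s. zero;*
- *$S_{n+1}$ is independent of $\sigma(\mathcal F_n,M_{n+1},\zeta_{n+1},W)$.*

*Then for some $c>0$ and all large $n$,*
$$P(\|x_n\|\ge\rho_n)\ge c\,\rho_n^{-\max(\xi^*,0)}.\tag{2}$$
*Hence $x_n\to x^*$ in $\xi$th mean if and only if $\xi<\xi^*$, and in probability if and only if $\xi^*>0$. For $0<\xi^*\le\xi<\alpha$ we have $E\|x_n-x^*\|^\xi=\Theta(\rho_n^{\xi-\xi^*})$.*

**Theorem 3** *Let $\nu\ne\frac12$, $\kappa\in(\frac12,1)$ and $\gamma\in(1,\infty)$ satisfy*
$$\kappa(1-\nu)<(1-\kappa)(1-1/\gamma).$$
*For every $\epsilon_0>0$ there is a scheme (1) in $\mathcal R^2$ such that $M,D,\zeta$ vanish, $x_0$ is deterministic, (V) holds with $V(x)=\|x\|^2$, and*
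$$P(\|x_n\|\to\infty)\ge1-\epsilon_0.$$

These results bear on the theorem of [1] in three ways. Here we take $\zeta\equiv0$ and $x_0$ deterministic.

- Convergence in the mean can hold when (†) fails for every $\xi\ge1$. Theorem 2 applies to $h(x)=-x/(1+\|x\|)^\gamma$, and $\gamma=1$, $\alpha=1.2$, $\kappa=0.6$ give $\xi^*=\frac12$.
- The restriction $\xi'<\xi$ in [1] cannot be removed. If $1<\xi^*<\alpha$ in Theorem 2, the moment of order $\xi^*$ is bounded but does not tend to zero.
- Suppose $\nu\neq\frac12$ and no rate of decrease of $V$ is known ($\gamma=\infty$). Every scheme converges in all means of order below $\alpha$ if
$$\kappa>\max\Big(\frac1\alpha,\ \frac1{2-\nu}\Big).$$
If $\kappa$ is below this maximum, some scheme is not even tight. To see this, take $\gamma$ large in Theorem 3, or in Theorem 2 with $R\equiv0$ (where $\nu$ may be taken to be $\frac12$).

Some typical situations are the following.

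1. *Linear pull.* Suppose $h_\infty(x):=\lim_{c\to\infty}h(cx)/c$ exists and the origin is asymptotically stable for $\dot x=h_\infty(x)$. This is the test of Borkar and Meyn [2]. The convergence is uniform on the unit sphere, so Rosier's homogeneous Liapunov function (see the appendix) satisfies (V) for every $\gamma>0$. Letting $\gamma\downarrow0$ recovers Theorem 2 of [1].

2. *Strictly monotone problems.* Suppose $\langle h(x)-h(y),x-y\rangle<0$ for $x\ne y$. This covers strictly convex minimization and strictly convex-concave saddle point problems. For unit vectors $e$ and $s\ge1$, compactness gives $\langle h(x^*+se),e\rangle\le\langle h(x^*+e),e\rangle\le-c$. So (V) holds with $V=\|x-x^*\|^2$ and $\gamma=1$, even when $h$ is bounded. For $\kappa<1$ the exponent is $\xi^*=\min(\alpha,\frac{\alpha-1}{1-\kappa})$, whatever the value of $\nu$.

3. *Redescending drifts.* The field $-x/(1+\|x\|^2)$, familiar from robust estimation, has $\gamma=2$. For $\nu\ne\frac12$, (B) becomes $\kappa>1/(3-2\nu)$.

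The closest later work is that of Chandak, Yadav, Özgür and Bambos [3]. They obtain finite time moment bounds under either kind of noise, for strongly monotone maps and stepsizes of order $1/n$. Wang et al. [14] give rates for gradient descent with infinite variance noise under a form of strong convexity. Nguyen et al. [11] prove a.s. convergence for martingale noise with $p$ moments when $\sum a(n)^p<\infty$, assuming $\langle\nabla V,h\rangle\le-cV$ or a nonexpansive map.

Weak drifts were treated by Gadat and Panloup [5] for light tailed martingale noise. Georgiou et al. [6] treated them for time-homogeneous Markov chains with heavy tails. We give no rates of decay. What is new here, to our knowledge, is the exact exponent $\xi^*$ for weak drifts, the threshold (B), and the instability in Theorem 3.

Section 2 removes the memory from the noise by a change of variable and reduces convergence to tightness. Section 3 bounds moments by means of a Liapunov function that depends on the time remaining. Section 4 proves Theorems 1 and 2, and section 5 proves Theorem 3. Section 6 collects further remarks. The letters $c,C$ denote positive constants, independent of the time indices, whose values may change.

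## 2 Preliminaries

We first split the fractional noise into a telescoping term, a small bias and a martingale difference. For $\nu>\frac12$ we use the averaged noise of [3]. For $\nu<\frac12$ we use a discounted form of Gordin's martingale approximation [7], as in the perturbed test function method [9]. Write $\|Z\|_2:=(E\|Z\|^2)^{1/2}$.

**Lemma 1** *There are centered Gaussian $\mathcal F_n$-measurable vectors $z_n,e_n$ and an adapted sequence $\hat M_n$ such that*
$$a(n)R(n)B_{n+1}=z_{n+1}-z_n+a(n)e_n+a(n)\hat M_{n+1},\tag{3}$$
$$\|z_n\|_2+\|e_n\|_2\le Ca(n)^{1-\nu},\qquad E_n\hat M_{n+1}=0,\qquad E_n\|\hat M_{n+1}\|^2\le C.$$
*For $\nu=\frac12$ one can take $z_n=e_n=0$.*

**Proof** For $\nu=\frac12$ take $\hat M_{n+1}=R(n)B_{n+1}$. Otherwise let $\lambda_n:=(n+1)^{-\kappa}=\Theta(a(n))$ and $\pi(n,k):=\prod_{j=n}^{k-1}(1-\lambda_j)$.

Suppose $\nu>\frac12$. Set $z_0=0$ and $z_{n+1}=(1-\lambda_n)z_n+a(n)R(n)B_{n+1}$. Then (3) holds with $e_n=\lambda_nz_n/a(n)$ and $\hat M=0$.

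The weights $p_k:=\lambda_k\pi(k+1,n)$, $k<n$, have sum at most $1$, by telescoping. They are non-decreasing, since $p_{k-1}/p_k=((k+1)^\kappa-1)/k^\kappa\le1$. Thus $p_k\le2\lambda_n$. By the covariance bound (A1),
$$\|z_n\|_2^2\le C\sum_{k<n}p_k\sum_{l<n}p_l(1+|k-l|)^{2\nu-2}\le C\lambda_n^{2-2\nu}.$$
In the inner sum we used $p_l\le2\lambda_n$ for $|k-l|\le1/\lambda_n$, and $\sum p_l\le1$ for the other terms.

Suppose $\nu<\frac12$. The representation (A2) gives, for $k\ge n$,
$$\|E_nB_{k+1}\|_2\le C(k-n+1)^{\nu-1},\qquad\|(E_{n+1}-E_n)B_{k+1}\|_2\le C(k-n+1)^{\nu-3/2}.\tag{4}$$
Define
$$z_n:=-\sum_{k\ge n}\pi(n,k)a(k)R(k)E_nB_{k+1}.$$
The terms with $k-n\le1/\lambda_n$ have total $L^2$ norm at most $Ca(n)\lambda_n^{-\nu}$. The others contribute at most $C\lambda_n^{1-\nu}\sum_k\lambda_k\pi(n,k)\le C\lambda_n^{1-\nu}$. So the series converges and $z_n$ has the required size.

Since $z_n=-a(n)R(n)E_nB_{n+1}+(1-\lambda_n)E_nz_{n+1}$, equation (3) holds with
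$$a(n)e_n=-\lambda_nE_nz_{n+1},$$
$$a(n)\hat M_{n+1}=a(n)R(n)(B_{n+1}-E_nB_{n+1})-(z_{n+1}-E_nz_{n+1}).$$
The last expression is a Wiener integral over $[n,n+1]$, so it is independent of $\mathcal F_n$. Its $L^2$ norm is at most $Ca(n)$, because the second bound in (4) is summable in $k$. □

Put $y_n:=x_n-z_n$ and $M'_n:=M_n+\hat M_n$. Then
$$y_{n+1}=y_n+a(n)[h(y_n)+\eta_{n+1}+M'_{n+1}+D(n)S_{n+1}],\tag{5}$$
where $\eta_{n+1}:=h(x_n)-h(y_n)+e_n+\zeta_{n+1}$. With $G_n:=(1+\mathrm{Lip}(h))\|z_n\|+\|e_n\|$, we have
$$\|\eta_{n+1}\|\le G_n+\|\zeta_{n+1}\|,\qquad E_n\|M'_{n+1}\|^2\le C(1+\|y_n\|^2+G_n^2).\tag{6}$$

The next lemma does not use (V), (Z) or (B). It is a localized form of the o.d.e. argument of [1]; compare also [9, Chapter 8]. Combined with uniform integrability, it yields Theorem 1 of [1] in the present setting.

**Lemma 2** *If $\{x_n\}$ is tight, then $x_n\to x^*$ in probability.*

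**Proof** As $\|z_n\|_2\to0$, it suffices to consider the tight sequence $\{y_n\}$. Fix $K>0$ and $\epsilon\in(0,1)$. Choose $T,K'$ such that every solution of the o.d.e. started in $\{\|x\|\le K\}$ stays in $\{\|x\|\le K'-1\}$ and is within $\epsilon$ of $x^*$ after time $T$.

For large $N$, let $n$ be the last index with $t(N)-t(n)\ge T$. Let $\tau:=N\wedge\min\{j\ge n:\|y_j\|>K'\}$, and
$$\Delta:=\max_{n\le j\le\tau}\Big\|\sum_{k=n}^{j-1}a(k)[\eta_{k+1}+M'_{k+1}+D(k)S_{k+1}]\Big\|.$$
We bound the three parts of $\Delta$ separately.

- The $\eta$ part has mean at most $(T+1)\sup_{k\ge n}E\|\eta_{k+1}\|$.
- By Doob's inequality and (6), the $M'$ part has second moment at most $C(1+K'^2)\sum_{k\ge n}a(k)^2$.
- By Burkholder's inequality, for $1<q<\alpha$ the stable part has $q$th moment at most $C\sum_{k=n}^{N-1}a(k)^q\le C(T+1)a(n)^{q-1}$.

So $\Delta\to0$ in probability as $N\to\infty$.

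Let $x^n(\cdot)$ solve the o.d.e. with $x^n(t(n))=y_n$. On $\{\|y_n\|\le K\}$, the discrete Gronwall inequality gives
$$\max_{n\le j\le\tau}\|y_j-x^n(t(j))\|\le C(K,T)(\Delta+a(n)).$$
If the right side is below $\epsilon$, then $\tau=N$ and $\|y_N-x^*\|<2\epsilon$. Hence
$$\limsup_NP(\|y_N-x^*\|\ge2\epsilon)\le\sup_nP(\|y_n\|>K).$$
Now let $K\to\infty$. □

## 3 Moment estimates

Assume (V), (Z), (B) in this section and the next. Let $U:=\sqrt{1+V}$. Then $U$ is comparable to $1+\|x\|$, its gradient is bounded and locally Lipschitz, and $\|\nabla^2U\|\le C/U$ a.e. For some $c_0,r_0>0$,
$$\langle\nabla U,h\rangle\le-c_0U^{1-\gamma}\quad\text{on }\{U\ge r_0\},\tag{7}$$
where the right side is read as $0$ if $\gamma=\infty$.

Let $\theta_n:=1\wedge t(n)^{1/\gamma-1-\delta}$. We decrease $\delta$ so that $\theta_n\equiv1$ when $\gamma<1$. By (B) and Lemma 1, we may also arrange that $\|G_n\|_2\le C\theta_nn^{-\delta'}$ for some $\delta'>0$. Put $H_n:=(G_n-\theta_n)^+$. Gaussian tail bounds and (Z) give
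$$\|\eta_{n+1}\|\le K_1\theta_n+H_n,\qquad P(G_n>\theta_n)+EH_n^2=O(n^{-j})\ \text{ for every }j,\tag{8}$$
with $K_1$ a constant.

**Lemma 3** *Let $0\le\xi<\alpha$, $b\ge1$ and $m(x):=U(x)\vee b$. Suppose $F\ge0$ has a locally Lipschitz gradient and*
$$F\le Am^\xi,\qquad\|\nabla F\|\le AUm^{\xi-2},\qquad\|\nabla^2F\|\le Am^{\xi-2}\ \text{ a.e.}\tag{9}$$
*Then, with $a=a(n)$ and all functions on the right evaluated at $y_n$,*
$$E_nF(y_{n+1})\le F+a\langle\nabla F,h\rangle+K_1a\theta_n\|\nabla F\|+Ca^2U^2m^{\xi-2}+Cb^{\xi-\alpha}(a^\alpha+H_n^2).\tag{10}$$
*The constant $C$ may depend on $A$ and $\xi$, but not on $b$ or $n$.*

**Proof** Let $q:=\xi\vee1<\alpha$ and $\omega(s):=\min(s^2,s^q)$. We claim that
$$|F(x+v)-F(x)-\langle\nabla F(x),v\rangle|\le Cm(x)^\xi\,\omega(\|v\|/m(x)).\tag{11}$$
Let $L_U\ge1$ be a Lipschitz constant for $U$, and put $s=\|v\|/m(x)$. If $s\le1/(2L_U)$, then $m\ge m(x)/2$ on the ball of radius $\|v\|$ about $x$, and (11) follows from the Hessian bound. Otherwise $m(x+v)\le Csm(x)$, and the left side is at most $Cm(x)^\xi(s^\xi+1+s)\le Cm(x)^\xi\omega(s)$. This proves the claim.

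Apply (11) with $x=y_n$ and $v=y_{n+1}-y_n$. In the linear term, $M'$ and $S$ have conditional mean zero. The part $H_n$ of the bound on $\eta_{n+1}$ contributes at most
$$aH_n\|\nabla F\|\le Am^{\xi-2}(a^2U^2+H_n^2).$$

For the remainder, use $\omega(s+s')\le4\omega(s)+4\omega(s')$ to separate the stable increment from the rest. By (6) and $\omega(s)\le s^2$, the rest contributes at most $Ca^2m^{\xi-2}(U^2+H_n^2)$. The stable tail bound gives, for $\epsilon>0$,
$$E\,\omega(\epsilon\|S_1\|)\le C\epsilon^\alpha\int_0^\infty\omega'(s)s^{-\alpha}ds\le C\epsilon^\alpha,$$
since $q<\alpha<2$. So the stable increment contributes at most $Ca^\alpha m^{\xi-\alpha}$. Finally, $m^{\xi-2}\le m^{\xi-\alpha}\le b^{\xi-\alpha}$. □

We apply this to a function that is quadratic below the distance from which the o.d.e. can return in the time remaining, and grows like $U^\xi$ above it. Time dependent Liapunov functions play a related role in subgeometric ergodic theory [4].

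**Lemma 4** *If $0<\xi<\alpha$ and $E\|x_0\|^\xi<\infty$, then*
$$E\|x_n\|^\xi\le C+C\sum_{k<n}a(k)^\alpha\,(1+t(n)-t(k))^{-(\alpha-\xi)/\gamma}.\tag{12}$$

**Proof** Choose a smooth $\psi$ on $[0,\infty)$ with $\psi(u)=u^2$ for $u\le\frac12$, $\psi(u)=u^\xi$ for $u\ge2$, and $\psi'>0$ on $(0,\infty)$. Let $f(b,w):=b^\xi\psi(w/b)$. Writing $\asymp$ for comparability up to constants, we have
$$f\asymp w^2(w\vee b)^{\xi-2},\qquad f_w\asymp w(w\vee b)^{\xi-2},\qquad|f_{ww}|\le C(w\vee b)^{\xi-2}.\tag{13}$$
Also $|f_b|\le C(w/b)f_w$, and $f_b=0$ for $w\ge2b$.

Put $K_2:=K_1\sup\|\nabla U\|$. Fix $r\ge r_0$, taking it so large that $c_0r^{1-\gamma}\ge2K_2$ if $\gamma<1$. Fix $n$. For $k\le n$, and $\epsilon\in(0,1]$ to be chosen, define
$$w(x):=(U(x)-r)^+,\qquad b_k:=(1+\epsilon(t(n)-t(k)))^{1/\gamma},\qquad F_k(x):=f(b_k,w(x)).$$
Since $w\vee b\asymp U\vee b$ for $b\ge1$, (13) shows that $F_k$ satisfies (9) with $b=b_k$, uniformly in $k,n,\epsilon$. It also shows that
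$$U^2(U\vee b_k)^{\xi-2}\le CF_k+Cb_k^{\xi-2}.\tag{14}$$
Note that $b_k\asymp b_{k+1}$, so $F_k\asymp F_{k+1}$. Below, $f_w$ stands for $f_w(b_{k+1},w)$.

*The change of test function.* If $\gamma=\infty$, then $b_k\equiv1$ and $F_{k+1}=F_k$. For finite $\gamma$,
$$(b_k-b_{k+1})/b_{k+1}\le C\epsilon a(k)b_{k+1}^{-\gamma}.$$
The difference $F_{k+1}-F_k$ vanishes unless $w<2b_k$, and in that case $U\le Cb_{k+1}$. Therefore
$$|F_{k+1}-F_k|\le C\epsilon a(k)b_{k+1}^{-\gamma}wf_w\le C\epsilon a(k)U^{1-\gamma}f_w.$$
Fix $\epsilon$ so that the last $C\epsilon$ is at most $c_0/2$.

Apply Lemma 3 to $F_{k+1}$. By (7), (14) and $a(k)^2\le a(k)^\alpha$,
$$E_kF_{k+1}(y_{k+1})\le(1+Ca(k)^2)F_k(y_k)+a(k)Q_k+Cb_k^{\xi-\alpha}(a(k)^\alpha+H_k^2),\tag{15}$$
where $Q_k:=f_w\cdot(K_2\theta_k-\frac{c_0}2U^{1-\gamma})$, evaluated at $y_k$.

*The bias.* We claim that for some $k_0$ independent of $n$,
$$Q_k\le Ct(k)^{-1-\delta}(1+F_k(y_k)),\qquad k_0\le k<n.\tag{16}$$

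- If $\gamma<1$, then $Q_k\le0$ by the choice of $r$, since $f_w=0$ on $\{U\le r\}$.
- If $\gamma=\infty$, use $\theta_k=t(k)^{-1-\delta}$ and $f_w\le C(1+F_k)$.
- Let $1\le\gamma<\infty$ and $k$ be large. If $U\le t(k)^{1/\gamma}$, then $U^{1-\gamma}\ge t(k)^\delta\theta_k$, so $Q_k\le0$. Otherwise $w\ge t(k)^{1/\gamma}/2$, so $\theta_kf_w\le C\theta_kF_k/w\le Ct(k)^{-1-\delta}F_k$.

This proves (16).

The sequences $a(k)^2$, $a(k)t(k)^{-1-\delta}$ and $EH_k^2$ are summable. Taking expectations in (15) and iterating, we get
$$EF_n(y_n)\le C\Big(1+EF_{k_0}(y_{k_0})+\sum_{k<n}a(k)^\alpha b_k^{\xi-\alpha}\Big).$$
Here $F_{k_0}\le CU^\xi$ uniformly in $n$. Each $x_k$ has a finite $\xi$th moment, by induction in (1), so the middle term is bounded. Since $b_n=1$, we have $\|y_n\|^\xi\le C(1+F_n(y_n))$. As $E\|z_n\|^\xi$ is bounded, (12) follows. □

## 4 Main results

**Proof of Theorem 1:** If $\kappa\alpha>1$, the sum in (12) is bounded by $\sum a(k)^\alpha<\infty$.

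Suppose $\kappa\alpha\le1$ and $\gamma<\infty$. Put $\sigma:=(\alpha-\xi)/\gamma$, and note that
$$n^{1-\kappa\alpha-(1-\kappa)\sigma}=\rho_n^{\xi-\xi^*}.$$
For $k\le n/2$ we have $t(n)-t(k)\ge cn^{1-\kappa}$. These terms contribute at most $Cn^{-(1-\kappa)\sigma}\sum_{k\le n}a(k)^\alpha$. This is $O(\rho_n^{\xi-\xi^*})$ if $\kappa\alpha<1$, and $o(1)$ if $\kappa\alpha=1$.

For $k>n/2$ we have $a(k)\le Ca(n)$ and $t(n)-t(k)\ge(n-k)a(n)$. These terms contribute at most
$$Ca(n)^{\alpha-1}\int_0^{na(n)}(1+s)^{-\sigma}ds.$$
This is $O(\rho_n^{\xi-\xi^*})$ if $\sigma<1$, and $o(1)$ if $\sigma\ge1$. Thus $E\|x_n\|^\xi\le C(1+\rho_n^{\xi-\xi^*})$.

This proves (†) for $\xi\le\xi^*$, and the growth bound for $\xi>\xi^*$. In the first case $\{x_n\}$ is tight and $\|x_n-x^*\|^{\xi'}$ is uniformly integrable for $\xi'<\xi$. Lemma 2 completes the proof. □

The lower bound follows the familiar principle of one big jump. We show that such a jump is likely enough, and that the drift then has too little time to undo it.

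**Proof of Theorem 2:** Let $s_n:=n^{1/\alpha-\kappa}$, so that $s_n^\alpha=\rho_n^{\alpha-\xi^*}$. Let $b:=K\max(\rho_n,s_n)$, with $K$ a large constant.

Take a smooth non-increasing $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The function $F:=\chi(U/b)$ satisfies (9) with $\xi=0$. The lower bound on $\langle\nabla V,h\rangle$ gives $\langle\nabla F,h\rangle\le Cb^{-\gamma}$. By Lemma 3,
$$E_kF(y_{k+1})-F(y_k)\le C\big[a(k)b^{-\gamma}+a(k)\theta_kb^{-1}+a(k)^2+a(k)^\alpha b^{-\alpha}\big]+CH_k^2.\tag{17}$$
The sum of the deterministic terms over $n/2\le k<n$ is at most
$$C\big(K^{-\gamma}+n^{-\delta(1-\kappa)}+n^{1-2\kappa}+K^{-\alpha}\big).$$
This is at most $\frac12$ for large $K$ and $n$.

Let $\tau$ be the first $k>n/2$ with $U(y_k)\ge2b$, so that $F(y_\tau)=0$. Multiply (17) by the indicator of $\{\tau\le k\}$, take expectations and sum over $k<n$. By (8),
$$E[F(y_n);\,\tau\le n]\le\tfrac12P(\tau\le n)+O(n^{-j})$$
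for every $j$. Consequently
$$P(U(y_n)>b)\ge\tfrac12P(\tau\le n)-O(n^{-j}).\tag{18}$$

Next, $y_{k+1}=v+a(k)DS_{k+1}$, where $S_{k+1}$ is independent of $\mathcal F_k$ and $v$ jointly. For any vectors $v,v'$, one of $v\pm v'$ has norm at least $\|v'\|$. Symmetry and the stable tail therefore give, for $k<n$,
$$P(U(y_{k+1})\ge2b\mid\mathcal F_k)\ge\tfrac12P(a(k)\|DS_1\|\ge Cb)\ge c\,a(n)^\alpha b^{-\alpha}.$$
There are at least $n/2-1$ such trials, and $na(n)^\alpha b^{-\alpha}$ is bounded. Hence
$$P(\tau\le n)\ge c(s_n/b)^\alpha=cK^{-\alpha}\rho_n^{-\max(\xi^*,0)}.$$
For large $K$ and $n$, the inequalities $U(y_n)>b$ and $\|z_n\|\le1$ imply $\|x_n\|\ge\rho_n$. So (18) and (8) give (2).

If $\xi^*\le0$, (2) rules out tightness. If $\xi^*>0$, it gives $E\|x_n-x^*\|^\xi\ge c\rho_n^{\xi-\xi^*}$ for all $\xi>0$ and large $n$. The remaining assertions follow from Theorem 1. □

## 5 Divergence without heavy tailed noise

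We now prove Theorem 3. The drift will read the sign of a recent block of noise and turn the iterate so that a later, correlated block pushes it outward on average. The mechanism resembles the rectification of correlated noise by a ratchet [10].

Write $x=(u,v)$ and define $h(0)=0$ and
$$h(x):=\frac{|v|}{\|x\|}(v,-u)-g(x)x,\qquad g(x):=\tfrac12(1+\|x\|)^{-\gamma}.\tag{19}$$
This field is odd and Lipschitz, and $\langle x,h(x)\rangle=-g(x)\|x\|^2$. So the origin is globally asymptotically stable and (V) holds with $V=\|x\|^2$. The first term turns the open upper half plane toward the positive $u$-axis, and the lower one toward the negative $u$-axis.

Let $\mu:=1-\kappa-\kappa(1-\nu)$. The hypothesis of the theorem says that $\gamma\mu>1-\kappa$. Fix $\epsilon>0$ with
$$\gamma(\mu-\epsilon)>1-\kappa,\qquad2\epsilon<(1-\nu)(1-\kappa).\tag{20}$$

For $N$ a power of $2$, call the steps $N\le n<2N$ *epoch $N$*, and use the stepsize $a:=N^{-\kappa}$ throughout it. Set $a(0)=1$. Let $N_0$ be a large power of $2$, let $x_0=(2N_0,0)$, and let $R(n)=0$ for $n<N_0$. For $N\ge N_0$ put
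$$\ell:=\lceil N^{\kappa-\epsilon}\rceil,\qquad L:=\lceil N^\kappa\log^2N\rceil,\qquad J:=\lfloor N/(\ell+2L)\rfloor,\qquad\Lambda:=N^{\mu-\epsilon}.$$

Let $\beta_n$ be the first coordinate of $B_n$, and $\iota:=\operatorname{sgn}(2\nu-1)$. Epoch $N$ consists of $J$ cycles, followed by fewer than $3L$ steps with $R(n)=0$. In each cycle the deterministic matrices $R(n)$ are chosen to give three phases:

1. a *probe* of $\ell$ steps, with $R(n)B_{n+1}=(0,\beta_{n+1})$;
2. a *wait* of $L$ steps, with $R(n)=0$;
3. a *push* of $L$ steps, with $R(n)B_{n+1}=(\iota\beta_{n+1},0)$.

Let $\sigma_XX_j$ and $\sigma_YY_j$ be the total noise added to $v$ in the $j$th probe and to $u$ in the $j$th push, where $\sigma_X:=a\ell^\nu$ and $\sigma_Y:=aL^\nu$. Then $X_j$ and $Y_j$ are standard normal. The lags between probe and push lie between $L$ and $3L$. So by (A1), their correlation $\varrho$ is positive and of order $(\ell/L)^{1-\nu}$.

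Writing $A\approx N^s$ for $A=N^{s+o(1)}$, we have
$$\sigma_Y\approx N^{-\kappa(1-\nu)},\quad\frac{\sigma_X}{\sigma_Y}\approx N^{-\epsilon\nu},\quad J\approx N^{1-\kappa},\quad J\sigma_Y\approx N^\mu,\quad\varrho\approx N^{-\epsilon(1-\nu)}.\tag{21}$$
Define
$$Z_j:=\operatorname{sgn}(X_j)Y_j-2|Y_j|\,I\{|X_j|\le N^{-\epsilon}\log^2N\}.$$

**Lemma 5** *If $N_0$ is large, then with probability at least $1-\epsilon_0$ the following hold in every epoch $N\ge N_0$.*

*(a) $|\sum_{n\in\mathcal I}\beta_{n+1}|\le|\mathcal I|^\nu\log N$ for every interval $\mathcal I$ of steps in the epoch.*

*(b) $|v|\ge N^{-3}$ at the end of every probe.*

*(c) $\sigma_Y\sum_{j\le k}Z_j\ge k\sigma_Y\varrho/2-\Lambda/4$ for all $k\le J$.*

**Proof** The probability that (a) fails in epoch $N$ is at most $2N^2e^{-(\log N)^2/2}$.

By (A2), the conditional law of $\beta_{n+1}$ given $\mathcal F_n$ is Gaussian with a fixed positive variance. Conditioning just before the last step of each probe, we see that (b) fails with probability at most $CJN^{-3}/a\le C/N$.

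For (c), note that $E[Y_j|X_j]=\varrho X_j$ and $E[|Y_j|\mid X_j]\le1+|X_j|$. Hence, for large $N$,
$$EZ_j\ge\sqrt{2/\pi}\,\varrho-CN^{-\epsilon}\log^2N\ge\varrho/2.$$

If $|j-k|\ge2$, cycles $j$ and $k$ are at least $|j-k|L$ steps apart. By (A1), the four correlations between $(X_j,Y_j)$ and $(X_k,Y_k)$ are then $O(|j-k|^{2\nu-2})$. Since $\varrho\le\frac12$, the same bound holds for the correlations between linear combinations of these pairs. As $EZ_j^2\le9$, the Kolmogorov–Rozanov theorem gives
$$|\operatorname{Cov}(Z_j,Z_k)|\le C(1+|j-k|)^{\nu-1}.$$
So a sum of $m$ consecutive $Z_j$ has variance at most $Cm^{1+\nu}$.

Every initial segment of $\{1,\dots,J\}$ is a disjoint union of dyadic blocks, at most one of each length. Therefore
$$\Big\|\max_{k\le J}\Big|\sum_{j\le k}(Z_j-EZ_j)\Big|\Big\|_2\le C\sum_{i:\,2^i\le J}\big(J2^{-i}\,2^{i(1+\nu)}\big)^{1/2}\le CJ^{(1+\nu)/2}.$$
By Chebyshev's inequality and (21), (c) fails with probability at most
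$$C\sigma_Y^2J^{1+\nu}\Lambda^{-2}\approx N^{2\epsilon-(1-\nu)(1-\kappa)}.$$
By (20), all three bounds are summable over powers of $2$. □

From now on we work on the event of Lemma 5, with $N_0$ large. We have $\|x+ah(x)\|\le(1+a^2)\|x\|$, and each noise increment has norm at most $a\log N\le1$. Since $\sum a(n)^2<\infty$,
$$\|x_n\|\le C(2N_0+n)\le N^2\quad\text{in epoch }N.\tag{22}$$
When $\|x\|\ge\Lambda/2$, the loss per step due to the second term of (19) satisfies
$$ag(x)\|x\|\le\varphi:=a(\Lambda/2)^{1-\gamma}.$$
Here $L\varphi=o(1)$, and $N\varphi=o(\Lambda)$ by (20).

**Lemma 6** *Suppose cycle $j$ starts with $|u|=u_*\ge2\Lambda/3$ and $|v|\le N^{-2}$. Then $\|x\|\ge\Lambda/2$ throughout the cycle. At its end, $uv\ge0$, $|v|\le N^{-3}$, and*
$$|u|\ge u_*+\sigma_YZ_j-\Delta,\qquad\Delta:=3L\varphi+5N^{-\epsilon}\sigma_X\log N.$$

**Proof** We argue up to the first time at which $\|x\|<\Lambda/2$. The estimates below show that $\|x\|\ge u_*-o(1)$ up to and including that time, so it does not occur in the cycle.

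*The probe.* The second coordinate of $h$ is at most $2|v|$ in absolute value, and $a\ell\le2N^{-\epsilon}$. By (a), the maximum $\bar v$ of $|v|$ during the probe satisfies
$$\bar v\le N^{-2}+\sigma_X\log N+4N^{-\epsilon}\bar v.$$
So $\bar v\le2\sigma_X\log N$. At the end of the probe,
$$|v-\sigma_XX_j|\le N^{-2}+8N^{-\epsilon}\sigma_X\log N<\sigma_XN^{-\epsilon}\log^2N.$$
Let $s$ be the sign of $v$ at that time. Then $s=\operatorname{sgn}X_j$ whenever $|X_j|>N^{-\epsilon}\log^2N$, so in all cases
$$sY_j\ge Z_j.\tag{23}$$
Each step changes $u$ by at most $a\bar v+\varphi$. Thus $|u|$ loses at most $4N^{-\epsilon}\sigma_X\log N+\ell\varphi$ during the probe.

*The wait.* Since $h$ is odd, it is enough to follow $sx$. Its polar angle $\vartheta$ lies in $(0,\pi)$, and initially $\sin\vartheta\ge N^{-5}$ by (b) and (22). Each step reduces the norm by at most $\varphi$, and reduces $\vartheta$ by
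$$\arctan\frac{a\sin\vartheta}{1-ag}\in\big[\tfrac12a\sin\vartheta,\ 2a\sin\vartheta\big].$$
So $\vartheta$ stays positive. While $\vartheta>\pi/2$, the quantity $\pi-\vartheta$ grows by a factor of at least $1+a/\pi$ per step. This lasts $O(a^{-1}\log N)$ steps. Afterwards $\vartheta$ is multiplied by at most $1-a/\pi$ per step.

As $aL\ge\log^2N$, the wait ends with $\vartheta\le N^{-5}$. By (22), at that time $0<sv\le N^{-3}$ and $su\ge\|x\|-N^{-3}$.

*The push.* While $su>0$ and $sv\ge0$, a step multiplies $v$ by $1-ag-a|u|/\|x\|\in[0,1]$. It increases $su$ by at least $sa\iota\beta_{n+1}-\varphi$. By (a), the partial sums of the noise are at most $\sigma_Y\log N=o(1)$ in absolute value, so $su$ remains positive. Over the whole push, $su$ increases by at least $\sigma_YsY_j-L\varphi$.

Adding the three phases and using (23) proves the lemma. □

**Proof of Theorem 3:** We show by induction that each epoch $N\ge N_0$ starts with $|u|\ge\Lambda$ and $|v|\le N^{-2}$. Before time $N_0$, $v$ stays zero and $u$ loses at most $1$ per step. So the claim holds for $N=N_0$.

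Assume it for $N$. By (21) and $N\varphi=o(\Lambda)$,
$$J\Delta\le2N\varphi+N^{\mu-\epsilon-\epsilon\nu+o(1)}=o(\Lambda).$$
Lemma 6 and (c) now show, successively for $k=1,\dots,J$, that after $k$ cycles
$$|u|\ge\Lambda+k\sigma_Y\varrho/2-\Lambda/4-J\Delta\ge2\Lambda/3+k\sigma_Y\varrho/2.$$
Since $J\sigma_Y\varrho\approx\Lambda N^{\epsilon\nu}$, the last cycle ends with $|u|\ge3\Lambda$.

The remaining steps have no noise and begin with $uv\ge0$. As in the push, they do not increase $|v|$, and they reduce $|u|$ by at most $3L\varphi=o(1)$. The next epoch therefore starts with $|u|\ge2\Lambda\ge(2N)^{\mu-\epsilon}$ and $|v|\le N^{-3}\le(2N)^{-2}$.

This completes the induction. On the event of Lemma 5 we thus have $\|x_n\|\ge\frac12N^{\mu-\epsilon}$ throughout epoch $N$, so $\|x_n\|\to\infty$. □

## 6 Miscellaneous remarks

1. *A convergent noise series can destabilize.* By (A1), the sum of $a(n)R(n)B_{n+1}$ over any subinterval of $[N,2N)$ has $L^2$ norm $O(N^{(\nu\vee1/2)-\kappa})$. Gaussian tails and the Borel–Cantelli lemma show that the whole series converges a.s. if $\kappa>\nu\vee\frac12$. But $\nu\vee\frac12<1/(2-\nu)$. For $\kappa$ between these values, $\nu\ne\frac12$ and large $\gamma$, Theorem 3 gives divergence even though the accumulated noise converges.

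2. *The bias condition.* For $1<\gamma<\infty$ one cannot take $\delta=0$ in (Z). Let $d=1$, $h(x)=-x/(1+|x|)^\gamma$, $x_0=1$ and $\zeta_{n+1}=2t(n)^{1/\gamma-1}$, with no other noise. If $x_n\ge t(n)^{1/\gamma}$, then concavity gives
$$x_{n+1}\ge t(n)^{1/\gamma}+a(n)t(n)^{1/\gamma-1}\ge t(n+1)^{1/\gamma}.$$
So $x_n\to\infty$.

3. *Other heavy tailed noise.* The proof of Theorem 1 uses only $E_nS_{n+1}=0$ and $P(\|S_{n+1}\|>s\mid\mathcal F_n)\le Cs^{-\alpha}$. The theorem therefore holds for any such sequence, symmetric or not.

4. *What is left open.* We do not settle the case $\kappa(1-\nu)=(1-\kappa)(1-1/\gamma)$ with $\nu\ne\frac12$, nor the case $\gamma=\infty$, $\kappa\alpha=1$. Also, Theorem 2 applies to every scheme that meets its hypotheses, whereas Theorem 3 is a worst case statement using a rotating drift and time varying $R(n)$. Particular drifts may tolerate larger steps than (B) allows.

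## Appendix: Results quoted

*Fractional Gaussian noise* [13, Chapter 7]. The coordinates of $\{B_n\}$ are independent stationary sequences, and a sum of $m$ consecutive terms of one of them has variance $m^{2\nu}$. For $\nu\ne\frac12$ and $m\ge1$, the covariance $\Gamma(m)$ at lag $m$ satisfies
$$\operatorname{sgn}\Gamma(m)=\operatorname{sgn}(2\nu-1),\qquad cm^{2\nu-2}\le|\Gamma(m)|\le Cm^{2\nu-2}.\tag{A1}$$
The Mandelbrot–Van Ness representation, in terms of a two-sided Brownian motion $W$, is
$$B_{k+1}=\int_{-\infty}^{k+1}\phi(k+1-s)\,dW(s),\qquad\phi(u)=c_\nu\big(u_+^{\nu-1/2}-(u-1)_+^{\nu-1/2}\big).\tag{A2}$$
Here $u_+^p:=0$ for $u\le0$. The kernel $\phi$ is square integrable, and $|\phi(u)|\le Cu^{\nu-3/2}$ for $u\ge2$.

*Stable tails* [13, Property 1.2.15]. If $S$ is a nondegenerate real symmetric $\alpha$-stable variable, then $s^\alpha P(|S|>s)$ has a positive finite limit as $s\to\infty$.

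*The Kolmogorov–Rozanov theorem* [8]. Let $X,Y$ be jointly Gaussian vectors. The supremum of the correlation between square integrable functions of $X$ and of $Y$ equals the supremum over linear functions.

*Rosier's theorem* [12]. Let $f$ be continuous, with $f(cx)=cf(x)$ for $c>0$, and let the origin be asymptotically stable for $\dot x=f(x)$. Then there is a positive definite $C^1$ function $V$, smooth off the origin, with $V(cx)=c^2V(x)$ and $\langle\nabla V,f\rangle<0$ off the origin. Its gradient is homogeneous of degree one, and hence Lipschitz.

## References

[1] ANANTHARAM, V., AND BORKAR, V. S. (2012) 'Stochastic approximation with long range dependent and heavy tailed noise', *Queueing Systems* 71, pp. 221–242.

[2] BORKAR, V. S., AND MEYN, S. P. (2000) 'The ODE method for convergence of stochastic approximation and reinforcement learning', *SIAM Journal on Control and Optimization* 38(2), pp. 447–469.

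[3] CHANDAK, S., YADAV, A. K., ÖZGÜR, A., AND BAMBOS, N. (2026) 'Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis', arXiv:2603.19648.

[4] DOUC, R., FORT, G., AND GUILLIN, A. (2009) 'Subgeometric rates of convergence of f-ergodic strong Markov processes', *Stochastic Processes and their Applications* 119(3), pp. 897–923.

[5] GADAT, S., AND PANLOUP, F. (2017) 'Optimal non-asymptotic bound of the Ruppert-Polyak averaging without strong convexity', arXiv:1709.03342.

[6] GEORGIOU, N., MENSHIKOV, M. V., PETRITIS, D., AND WADE, A. R. (2018) 'Markov chains with heavy-tailed increments and asymptotically zero drift', arXiv:1806.07166.

[7] GORDIN, M. I. (1969) 'The central limit theorem for stationary processes', *Soviet Mathematics Doklady* 10, pp. 1174–1176.

[8] KOLMOGOROV, A. N., AND ROZANOV, YU. A. (1960) 'On strong mixing conditions for stationary Gaussian processes', *Theory of Probability and its Applications* 5(2), pp. 204–208.

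[9] KUSHNER, H. J., AND YIN, G. (2003) *Stochastic Approximation and Recursive Algorithms and Applications* (2nd ed.), Springer, New York.

[10] MAGNASCO, M. O. (1993) 'Forced thermal ratchets', *Physical Review Letters* 71, pp. 1477–1481.

[11] NGUYEN, H. H., NGUYEN, Q., NGUYEN, A. D., AND MAGULURI, S. T. (2026) 'Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size', arXiv:2602.10580.

[12] ROSIER, L. (1992) 'Homogeneous Lyapunov function for homogeneous continuous vector field', *Systems and Control Letters* 19(6), pp. 467–473.

[13] SAMORODNITSKY, G., AND TAQQU, M. S. (1994) *Stable Non-Gaussian Random Processes*, Chapman and Hall, New York.

[14] WANG, H., GÜRBÜZBALABAN, M., ZHU, L., ŞİMŞEKLİ, U., AND ERDOGDU, M. A. (2021) 'Convergence rates of stochastic gradient descent under infinite noise variance', arXiv:2102.10346.
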